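# On the Dimension of the Sets Accepted by Sequential Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semialgebraic optimization problem has finitely many stationary points after a generic linear perturbation of its objective. A sequential optimality condition may still accept a continuum. For continuously differentiable semialgebraic data, we find the largest possible dimension of this accepted set for AKKT(I), AGP, L-AGP and C-AGP. For C-AGP with $\nu\ge1$ linearized constraints and a compact convex set $\Omega$, it is $\nu-1+\kappa$, where $\kappa$ is the dimension of the set of chains of faces of $\Omega$. The only exception is a polytope with no linearized equality, where it is zero. All the values are attained by polynomial constraints in sufficiently many variables. For C-AGP this holds for every compact convex semialgebraic set, once box-constrained variables are appended.

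**Key words:** Nonlinear Programming, Sequential Optimality Conditions, Stopping criteria, Semialgebraic sets, Faces of convex sets.

**AMS Subject Classification:** 90C30, 90C46, 14P10, 52A20.

## 1 Introduction

This paper is concerned with how many wrong points a stopping criterion for Nonlinear Programming can accept.

Andreani, Haeser and Martínez [1] compared four sequential optimality conditions. AKKT(I) asks for approximate KKT points that strictly satisfy the inequalities indexed by $I$. AGP, due to Martínez and Svaiter [15], projects the gradient on the linearized constraints. L-AGP and C-AGP keep, respectively, some linear or convex constraints feasible and unlinearized. The counter-examples of [1] separate these conditions. They suggest that keeping linear constraints is useful, whereas keeping general convex ones is not.

Later work introduced the stronger CAKKT condition [5], identified the weakest constraint qualifications under which several sequential conditions imply KKT [3, 4], and proved convergence of an Augmented Lagrangian method under an error bound [2]. Classical constraint qualifications in generic families of constraints are studied in [12]. Here the constraints are fixed and no qualification is assumed. We ask how large the accepted set can be.

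We take continuously differentiable semialgebraic data and the objective $f(x)-v^Tx$ with generic $v$. Then there are finitely many stationary points [10], hence finitely many KKT points and local minimizers. Suppose that there are $m$ equalities and $p$ inequalities, with $m+p\ge1$. In L-AGP and C-AGP, $r$ equalities and $q$ inequalities are linearized, with $r+q\ge1$, and the other constraints define a convex set $\Omega$. We prove that the largest dimension of the accepted set is as follows.

| Condition | Largest dimension | Exception, where it is 0 |
|---|---|---|
| AKKT(I) | $m+p-1$ | $m=0$ and $I=\{1,\dots,p\}$ |
| AGP | $m+p-1$ | $m=0$ |
| L-AGP | $r+q-1$ | $r=0$ |
| C-AGP, $\Omega$ compact | $r+q-1+\kappa(\Omega)$ | $r=0$ and $\Omega$ is a polytope |

Here $\kappa(\Omega)$ is the dimension of the set of chains of faces of $\Omega$. It is $0$ for polytopes, $d-1$ for a ball in $\mathbb R^d$, and $d(d-1)/2$ for the positive semidefinite $d\times d$ matrices of trace one.

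The upper bounds hold for any number of variables. Each value is attained, in sufficiently many variables, by polynomial constraints and an open cone of linear objectives. The last row is attained on $\Omega_0\times Q$ for *every* nonempty compact convex semialgebraic $\Omega_0$ and a suitable box $Q$. Thus $\kappa$ measures exactly the worst-case loss in passing from L-AGP to C-AGP.

The upper bounds adapt an argument from singularity theory, which shows that limits of conormal varieties are isotropic. The zero-dimensional cases of Theorem 2.1 are real counterparts of known results on Thom's condition [13] and on logarithmic conormal varieties [11, 14]. The construction for C-AGP uses the chains of facial reduction [7]. To our knowledge, the exact values in the table and the role of $\kappa$ are new.

Section 2 contains the basic estimate and treats AKKT(I). Section 3 treats the three projection conditions. Consequences are discussed in Section 4.

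**Notation.**

- $\|\cdot\|$ is the Euclidean norm, and $P_\Omega$ is the projection on $\Omega$.
- $\nabla c$ is the matrix with columns $\nabla c_i$.
- $a_-=\min\{a,0\}$. Inequalities between vectors are componentwise.
- "Generic" means outside a semialgebraic set of lower dimension.
- For $x\in\Omega$, $\operatorname{gap}_\Omega(x,\eta)=\sup_{z\in\Omega}\eta^T(z-x)$.

## 2 Approximate-KKT conditions

The problem is
$$\text{Minimize } f(x)\ \text{ subject to } h(x)=0,\ g(x)\le0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^1$ and semialgebraic. We write $c=(h,g)$ and $f_v(x)=f(x)-v^Tx$.

Let $x^*$ be feasible. A sequence $(x^k,\lambda^k)$ *approximates* $(x^*,\xi)$ if
$$x^k\to x^*,\qquad \nabla c(x^k)\lambda^k\to\xi,\qquad \lambda_i^k=0\ \text{ whenever } c_i(x^*)\ne0. \tag{2}$$

As in [1], a set $I\subset\{1,\dots,p\}$ has the Sufficient Interior Property if the feasible points with $g_i<0$ for all $i\in I$ are dense in the feasible set. For such an $I$, AKKT(I) holds at $x^*$ if $(x^*,-\nabla f(x^*))$ has an approximating sequence with nonnegative inequality multipliers and with $g_i(x^k)<0$ for $i\in I$.

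We use four standard facts on semialgebraic sets.

**(S1)** First-order formulas in semialgebraic data define semialgebraic sets. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic equivalence relation has a semialgebraic set of representatives [8].

**(S2)** Semialgebraic maps do not increase dimension. A semialgebraic set of dimension $e$ contains the image of a nonempty open subset of $\mathbb R^e$ under an analytic semialgebraic embedding, and it contains no submanifold of larger dimension. A semialgebraic map from a set of dimension at most $n+d$ to $\mathbb R^n$ has generic fibers of dimension at most $d$ [6, 8].

**(S3)** (Puiseux's theorem with parameters [16].) Consider finitely many semialgebraic functions $\varphi$ on $U\times(0,1)$, with $U\subset\mathbb R^e$ open and nonempty. There are an open ball $U'\subset U$, a number $\delta>0$ and an integer $N\ge1$ such that, on $U'\times(0,\delta)$, each $\varphi(u,t^N)$ is either identically zero or of the form
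$$t^aE(u,t),\qquad a\in\mathbb Z,\quad E\text{ analytic and nowhere zero on } U'\times(-\delta,\delta). \tag{3}$$

**(S4)** If $\varphi:A\times(0,1)\to\mathbb R$ is semialgebraic, there is an integer $N\ge1$ such that, for each $a\in A$, one has $|\varphi(a,t)|\le t^{-N}$ for all small enough $t$ [9].

Each condition in this paper depends on $f$ only through $\xi=-\nabla f(x^*)$. Its *graph* is the set of pairs $(x^*,\xi)$ that it accepts. By (S1), the graph is semialgebraic.

**Lemma 2.1.** *If the graph of a condition has dimension at most $n+d$, then, for generic $v$, the points that satisfy the condition for $f_v$ form a set of dimension at most $d$.*

*Proof.* These points correspond to the fiber over $v$ of the map $(x,\xi)\mapsto\xi+\nabla f(x)$ on the graph. Apply (S2). □

### 2.1 Only constraints without complementarity count

For $V\subset\{1,\dots,m+p\}$, let $\Gamma(V)$ be the set of pairs $(x^*,\xi)$ that have an approximating sequence with
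$$\lambda_i^kc_i(x^k)\to0\quad\text{for all } i\notin V. \tag{4}$$

**Theorem 2.1.** *Let $d=\max\{|V|-1,0\}$. Then $\dim\Gamma(V)\le n+d$. If $d=0$, then $f$ takes finitely many values on $\{x\mid(x,-\nabla f(x))\in\Gamma(V)\}$.*

*Proof.* Let $u\mapsto(x_0(u),\xi_0(u))$ be an analytic semialgebraic embedding of an open set $U\subset\mathbb R^e$ into $\Gamma(V)$. After shrinking $U$, the active set at $x_0(u)$ is constant. We discard the inactive constraints.

*Step 1: selection.* By (S1), there are semialgebraic maps $x(u,t)$ and $\lambda(u,t)$ on $U\times(0,1)$ such that, with $\xi=\nabla c(x)\lambda$ and $\gamma_i=c_i(x)$,
$$\|x-x_0(u)\|\le t,\qquad\|\xi-\xi_0(u)\|\le t,\qquad|\lambda_i\gamma_i|\le t\quad(i\notin V).$$
By (S3), we may assume that every component of $x,\xi,\lambda,\gamma$ is zero or has the form (3). Then $x$ and $\xi$ extend analytically to $t=0$, with values $x_0$ and $\xi_0$. Since $\gamma_i\to0$, each nonzero $\gamma_i$ has a positive exponent.

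*Step 2: normalization.* Suppose that $\gamma_{i_0}=t^aE$ is nonzero for some $i_0\in V$. Replace $t$ by $t|E(u,t)|^{1/a}$. Near a fixed point $(u_0,0)$, this is an analytic change of variables that preserves the form (3) and the sign of $t$. After it, $\gamma_{i_0}=\pm t^a$. So, in all cases, at most $d$ of the functions $\gamma_i$, $i\in V$, depend on $u$.

*Step 3: differential forms.* Let $\mathrm d$ denote differentiation with respect to $u$ at fixed $t$, and set $\alpha_t=\xi^T\mathrm dx$. For $t>0$, the chain rule gives
$$\alpha_t=\sum_{i\in V}\lambda_i\,\mathrm d\gamma_i+\beta_t,\qquad\beta_t=\sum_{i\notin V}\lambda_i\,\mathrm d\gamma_i. \tag{5}$$
If $\varphi=t^aE$ and $\psi=t^bE'$ satisfy $\varphi\psi\to0$, then $a+b\ge1$. Therefore
$$\varphi\,\mathrm d\psi=t^{a+b}E\,\mathrm dE'\to0,\qquad \mathrm d\varphi\wedge\mathrm d\psi=t^{a+b}\,\mathrm dE\wedge\mathrm dE'\to0. \tag{6}$$
It follows that $\beta_t\to0$ and $\mathrm d\beta_t\to0$ as $t\to0$.

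*Step 4: conclusion.* Let $W_t\subset\mathbb R^e$ be the common kernel at $u_0$ of the forms $\mathrm d\gamma_i$, $i\in V$. Its dimension is at least $e-d$. By (5), the two-forms $\mathrm d\alpha_t$ and $\mathrm d\beta_t$ agree on $W_t$. Along some sequence $t\to0$, the spaces $W_t$ converge to a space $W$ with $\dim W\ge e-d$, and $\mathrm d\alpha_0$ vanishes on $W$.

The form $\mathrm d\alpha_0$ is the pullback, by our embedding, of the nondegenerate form $\sum_l\mathrm d\xi_l\wedge\mathrm dx_l$ on $\mathbb R^{2n}$. A subspace on which this form vanishes has dimension at most $n$. Hence $e-d\le n$. Taking $e=\dim\Gamma(V)$ proves the first claim.

Now let $d=0$. Then (5) gives $\alpha_t=\beta_t$, so $\alpha_0=0$ near $u_0$. If the set of values in the statement were infinite, it would contain an interval. On a subinterval we could select an analytic semialgebraic curve in $\Gamma(V)$ with $f(x_0(u))=u$ and $\xi_0=-\nabla f(x_0)$. This gives $\alpha_0=-\mathrm du$, a contradiction. □

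### 2.2 The exact value for AKKT(I)

The exceptions in the table arise because complementarity is automatic when the products $\lambda_ic_i$ cannot cancel.

**Lemma 2.2.** *Let $(x^k,\lambda^k)$ approximate $(x^*,\xi)$. Assume that, for some $\sigma\in\{-1,1\}$, we have $\liminf_k\sigma\lambda_i^kc_i(x^k)\ge0$ for all $i$. Then $\lambda_i^kc_i(x^k)\to0$ for all $i$.*

*Proof.* Discard the inactive constraints and suppose that the conclusion fails. By (S1) and (S3), there are $\delta>0$ and curves $x(t)\to x^*$ and $\lambda(t)$ such that, with $\gamma_i=c_i(x)$,
$$\nabla c(x)\lambda\to\xi,\qquad\sigma\lambda_i\gamma_i\ge-t,\qquad\sum_i|\lambda_i\gamma_i|\ge\delta.$$
Moreover, $x$ is analytic at $0$, and each nonzero $\gamma_i$ equals $t^{a_i}E_i(t)$ with $a_i\ge1$. Summing over the nonzero $\gamma_i$,
$$\sum_i(a_i+o(1))\,\sigma\lambda_i\gamma_i=\sigma t\sum_i\lambda_i\gamma_i'=\sigma t\,(\nabla c(x)\lambda)^Tx'\to0.$$
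Each term on the left is at least $-O(t)$, so each tends to zero. This contradicts the lower bound $\delta$. □

**Theorem 2.2.** *For generic $v$, the AKKT(I) points for $f_v$ form a set of dimension at most $m+p-1$. This set is finite if $m=0$ and $I=\{1,\dots,p\}$.*

*Proof.* The graph lies in $\Gamma(\{1,\dots,m+p\})$. In the special case, all the products $\lambda_i^kc_i(x^k)$ are nonpositive, so the graph lies in $\Gamma(\emptyset)$ by Lemma 2.2. Apply Theorem 2.1 and Lemma 2.1. □

The next example builds on the bilinear constraint of [1, Counter-example 3.1].

**Counter-example 2.1.** *In all the other cases, the dimension $m+p-1$ is attained with a single nonlinear constraint.*

Let $N=m+p-1$. Take variables $t,y\in\mathbb R^N$ and $w\in\mathbb R$, and let
$$c_1=t^Ty-w^3.$$
If $m\ge1$, impose $c_1=0$. Otherwise impose $c_1\le0$, as an inequality whose index is outside $I$. For each $j\le N$, impose either $t_j=0$ or $-t_j\le0$, so as to have $m$ equalities and $p$ inequalities.

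The Sufficient Interior Property holds. Indeed, one can slightly increase the $t_j$ that are subject to inequalities and adjust $w$ continuously to keep the value of $c_1$.

Fix a linear objective with $-\nabla f=\xi=(\xi_t,\xi_y,\xi_w)$, where $\xi_y>0$ and $\xi_w<0$. For any $y>0$, define
$$x^k=\big(\xi_y/k,\ y,\ \sqrt{-\xi_w/(3k)}\,\big). \tag{7}$$
Then $k\nabla c_1(x^k)=(ky,\xi_y,\xi_w)$. Give the constraint $-t_j\le0$ the multiplier $ky_j-\xi_{t_j}$, which is positive for large $k$. Give the constraint $t_j=0$ the opposite multiplier. The resulting combination of gradients equals $\xi$, and $t^k>0$. So all the points $(0,y,0)$ with $y>0$ satisfy AKKT(I).

## 3 Approximate Gradient Projection conditions

Assume that the constraints other than $h_1,\dots,h_r,g_1,\dots,g_q$ define a closed convex set $\Omega$. Given $x^k\in\Omega$, let $\Omega_k$ consist of the points $x^k+d$ such that
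$$\nabla h_i(x^k)^Td=0\quad(i\le r),\qquad g_j(x^k)_-+\nabla g_j(x^k)^Td\le0\quad(j\le q). \tag{8}$$
A feasible point $x^*$ satisfies C-AGP if some sequence $x^k\in\Omega$ tends to $x^*$ and
$$\|P_{\Omega_k\cap\Omega}(x^k-\nabla f(x^k))-x^k\|\to0. \tag{9}$$
This is the definition of [1] with $\gamma=\infty$. It involves only the set $\Omega$. Any closed convex semialgebraic set can occur, through the convex constraint $\operatorname{dist}(x,\Omega)^2\le0$.

AGP is the case $r=m$, $q=p$, $\Omega=\mathbb R^n$. L-AGP is the case in which $\Omega$ is defined by affine constraints. Equivalently, L-AGP is AGP along a sequence that satisfies those affine constraints.

The following lemma extends to a convex $\Omega$ the multiplier description of AGP used in [4].

**Lemma 3.1.** *Let $x^k\in\Omega$ tend to a feasible point $x^*$, and let $\xi=-\nabla f(x^*)$. Then (9) holds if, and only if, there are $\lambda^k\in\mathbb R^r$, $\mu^k\in\mathbb R^q_+$ and $\eta^k\in\mathbb R^n$ with*
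$$\sum_{i\le r}\lambda_i^k\nabla h_i(x^k)+\sum_{j\le q}\mu_j^k\nabla g_j(x^k)+\eta^k\to\xi, \tag{10}$$
$$\sum_{j\le q}\mu_j^k|g_j(x^k)_-|+\operatorname{gap}_\Omega(x^k,\eta^k)\to0. \tag{11}$$
*One may take $\mu_j^k=0$ whenever $g_j(x^*)<0$.*

*Proof.* Projections are nonexpansive, so (9) means that $d^k=P_{\Omega_k\cap\Omega}(x^k+\xi)-x^k$ tends to zero.

Assume (10) and (11). Since $x^k\in\Omega_k\cap\Omega$, we have $\|d^k\|^2\le\xi^Td^k$. By (8), (10) and (11), $\xi^Td^k\le o(1)\|d^k\|+o(1)$. Hence $d^k\to0$.

Conversely, assume that $d^k\to0$. The vector $d^k$ minimizes $\frac12\|d\|^2-\xi^Td$ subject to (8) and $x^k+d\in\Omega$, and the optimal value tends to zero. This convex problem has a unique solution, so dualizing (8) leaves no duality gap [17, Theorem 30.4]. Choose $\lambda^k$ and $\mu^k\ge0$ whose dual value tends to zero.

Let $\hat d^k$ minimize the corresponding Lagrangian over $\Omega-x^k$. Define $\eta^k$ so that the left side of (10) equals $\xi-\hat d^k$. Then $\eta^k$ is normal to $\Omega$ at $x^k+\hat d^k$, and so $\operatorname{gap}_\Omega(x^k,\eta^k)=(\eta^k)^T\hat d^k$. The dual value is therefore
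$$-\tfrac12\|\hat d^k\|^2-\operatorname{gap}_\Omega(x^k,\eta^k)-\sum_j\mu_j^k|g_j(x^k)_-|.$$
All three terms are nonpositive, so each tends to zero. This gives (10) and (11). Finally, if $g_j(x^*)<0$, then $\mu_j^k\to0$ by (11), and it can be replaced by zero. □

### 3.1 AGP and L-AGP conditions

**Theorem 3.1.** *For generic $v$, the AGP points for $f_v$ form a set of dimension at most $m+p-1$, which is finite if $m=0$. The L-AGP points form a set of dimension at most $r+q-1$, which is finite if $r=0$.*

*Proof.* In both cases, apply Lemma 3.1 with $\Omega=\mathbb R^n$ and all the constraints linearized. A finite gap forces $\eta^k=0$. We obtain an approximating sequence with $\mu_j^kg_j(x^k)_-\to0$ for all $j$.

Thus the graph of AGP lies in $\Gamma(\{1,\dots,m+p\})$. For L-AGP, the affine constraints that are kept hold at $x^k$, so they satisfy (4). The graph then lies in a set $\Gamma(V)$ with $|V|=r+q$.

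If $m=0$ for AGP, or $r=0$ for L-AGP, every equality holds exactly at $x^k$. Lemma 2.2 with $\sigma=1$ shows that the graph lies in $\Gamma(\emptyset)$. Apply Theorem 2.1 and Lemma 2.1. □

**Counter-example 3.1.** *If $m\ge1$, AGP can attain the dimension $m+p-1$ on a problem where L-AGP accepts finitely many points.*

Use Counter-example 2.1 with $\xi_y<0$ and $\xi_w<0$. The sequence (7) now violates all the inequalities, so the same multipliers satisfy (10) and (11). Every point $(0,y,0)$ with $y>0$ satisfies AGP. If the linear constraints are kept, then $r+q=1$, and the L-AGP set is finite for generic $\xi$.

The sharpness of the bound for L-AGP is part of Theorem 3.3.

### 3.2 C-AGP condition

Let $\Omega\subset\mathbb R^n$ be nonempty, compact, convex and semialgebraic. Faces are nonempty, need not be exposed, and include $\Omega$ itself. Let $F(x)$ be the face that has $x$ in its relative interior.

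For $x,z\in\Omega$, we have $z\in F(x)$ exactly when $x+\varepsilon(x-z)\in\Omega$ for some $\varepsilon>0$. So $F(x)=F(z)$ is a semialgebraic equivalence relation. Let $R$ be a semialgebraic set of representatives, and define
$$\mathcal B=\{(b_0,\dots,b_n)\mid b_j\in R,\ F(b_0)\subset\dots\subset F(b_n)\},\qquad\kappa(\Omega)=\dim\mathcal B.$$
Repeated faces are allowed. The number $\kappa(\Omega)$ does not depend on $R$, and it does not change if longer chains are used.

We have $\kappa(\Omega)=0$ exactly when there are finitely many faces, that is, when $\Omega$ is a polytope. The proper faces of a ball in $\mathbb R^d$ are its boundary points, so $\kappa=d-1$. The faces of the set of trace-one positive semidefinite $d\times d$ matrices correspond to the nonzero subspaces of $\mathbb R^d$. Its $\kappa$ is the dimension $d(d-1)/2$ of the manifold of complete flags. Faces of a product are products of faces, so $\kappa$ is additive on products. In particular, multiplying by a box does not change it.

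**Lemma 3.2.** *Every $x\in\Omega$ is a convex combination of the entries of some $b\in\mathcal B$.*

*Proof.* We construct a chain ending at $F(x)$, by induction on $\dim F(x)$, as in a barycentric subdivision. Let $b'$ represent $F(x)$. If $x=b'$, we are done. Otherwise, the ray from $b'$ through $x$ leaves $F(x)$ at a point $x'$ of a smaller face. Append $b'$ to a chain for $x'$. At the end, repeat entries to reach length $n+1$. □

**Theorem 3.2.** *Let $\Omega$ be compact and $r+q\ge1$. For generic $v$, the C-AGP points for $f_v$ form a set of dimension at most $r+q-1+\kappa(\Omega)$. This set is finite if $r=0$ and $\Omega$ is a polytope.*

*Proof.* For a polytope, C-AGP is L-AGP, so the last claim follows from Theorem 3.1. For the first claim, we follow the four steps of Theorem 2.1 for an embedding into the graph of C-AGP. Now $c$ consists of the linearized constraints only, and $V$ contains all of them.

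In Step 1, Lemmas 3.1 and 3.2 allow us to select $x\in\Omega$, $\lambda$, $\eta$, a chain $b\in\mathcal B$ and weights $w\ge0$ such that, with $\xi=\nabla c(x)\lambda+\eta$,
$$\|x-x_0\|\le t,\quad\|\xi-\xi_0\|\le t,\quad\operatorname{gap}_\Omega(x,\eta)\le t,\quad x=\sum_jw_jb_j,\quad\sum_jw_j=1.$$
Put $s_j=\operatorname{gap}_\Omega(b_j,\eta)\ge0$. Then $\sum_jw_js_j=\operatorname{gap}_\Omega(x,\eta)$, so $w_js_j\to0$ for each $j$. Apply (S3) also to $\eta,b,w,s$. Step 2 is unchanged.

In Step 3, note that $\eta^Tb_j+s_j$ does not depend on $j$ and that $\sum_j\mathrm dw_j=0$. Hence
$$\alpha_t=\sum_{i\in V}\lambda_i\,\mathrm d\gamma_i+\sum_jw_j\,\eta^T\mathrm db_j+\beta_t,\qquad\beta_t=-\sum_js_j\,\mathrm dw_j.$$
By (6), $\mathrm d\beta_t\to0$.

In Step 4, let $W_t$ be the common kernel of $\mathrm db$ and the $\mathrm d\gamma_i$. The map $b(\cdot,t)$ takes values in $\mathcal B$, so its rank is at most $\kappa(\Omega)$ by (S2). Thus $W_t$ has codimension at most $r+q-1+\kappa(\Omega)$, and $\mathrm d\alpha_t=\mathrm d\beta_t$ on $W_t$. As before, the graph has dimension at most $n+r+q-1+\kappa(\Omega)$. Apply Lemma 2.1. □

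### 3.3 The bound for C-AGP is attained

Counter-example 3.3 of [1] uses a constraint that is tangent to the boundary of $\Omega$. We construct a constraint that is tangent to a whole chain of faces, at a different scale for each face.

Fix a compact convex semialgebraic set $\Omega_0$ with more than one point, and let $\kappa=\kappa(\Omega_0)$.

**Lemma 3.3.** *There exist a polynomial map $P:\mathbb R^D\to\mathbb R^{D-\kappa}$, a nonempty bounded semialgebraic set $\Theta$ that is open in $\{P=0\}$ and on which $\nabla P$ has full rank, and polynomials $\ell_1(y,x),\dots,\ell_L(y,x)$, affine in $x$, such that the sets*
$$F_j(y)=\{x\in\Omega_0\mid\ell_{j+1}(y,x)=\dots=\ell_L(y,x)=0\},\qquad0\le j\le L,$$
*have the following properties for $y\in\Theta$.*

(a) *$F_j(y)$ is a face whose dimension does not depend on $y$, and $F_0(y)$ is a single point $e(y)$.*

(b) *$\ell_j(y,\cdot)\ge0$ on $F_j(y)$, for $1\le j\le L$.*

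(c) *Different points $y$ give different chains.*

*Proof.* Every chain of faces is part of a maximal one. So, for some $L\ge1$ and some fixed list of face dimensions, the maximal chains $F_0\subsetneq\dots\subsetneq F_L=\Omega_0$ of that type form a semialgebraic set of dimension $\kappa$.

In a maximal chain, $F_0$ is a point and $F_{j-1}$ is a maximal proper face of $F_j$. Hence $F_{j-1}$ is exposed in $F_j$: there is an affine function $\ell_j$, nonnegative on $F_j$, whose zero set in $F_j$ is $F_{j-1}$. Select these functions semialgebraically, and let $y\in\mathbb R^D$ list their coefficients.

The vector $y$ determines the chain, so the selected vectors form a set $Y$ of dimension $\kappa$. The Zariski closure of $Y$ has dimension $\kappa$, and its singular locus has smaller dimension [6, Sections 2.8 and 3.3]. Thus, near some point, $Y$ is the zero set of $D-\kappa$ polynomials with independent gradients. Let $\Theta$ be the part of $Y$ in a small open ball around that point. □

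The map $e$ has a closed graph in $\Theta\times\Omega_0$, so it is continuous.

Introduce variables $X=(x,y,t,s,u)$ and the set
$$\Omega'=\Omega_0\times Q_y\times[0,1]^L\times[0,1]^L\times[-1,1]^{D-\kappa},$$
where $Q_y$ is a box with $\Theta$ in its interior. Define
$$H(X)=\sum_{j=1}^Lt_j\big(\ell_j(y,x)+s_j\big)+u^TP(y),$$
$$X(y)=(e(y),y,0,0,0),\qquad K=\{\xi\mid\xi_t<0,\ \xi_s<0\}.$$
Observe that $H(X(y))=0$.

**Lemma 3.4.** *Let $y^*\in\Theta$, $\xi\in K$ and $\varepsilon>0$. There is $\rho_0>0$ such that, for every $\rho\ge\rho_0$, some $X\in\Omega'$ satisfies*
$$\|X-X(y^*)\|\le\varepsilon,\qquad H(X)>0,\qquad\operatorname{gap}_{\Omega'}\big(X,\xi-\rho\nabla H(X)\big)\le\varepsilon.$$

*Proof.* Let $M=1+\|\xi\|$. We may assume that $\varepsilon<1/(7M)$, and it suffices to obtain bounds $C\varepsilon$ with $C$ depending only on $M$.

Choose $b_j$ in the relative interior of $F_j(y^*)$, so that $b_0=e(y^*)$. Let $\Theta'$ be a compact neighborhood of $y^*$ in $\Theta$ on which $\|y-y^*\|<\varepsilon$ and $\|e(y)-b_0\|<\varepsilon$. Let $\partial\Theta'$ be its boundary in $\Theta$. The sets
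$$Z_j=\{(y,x)\mid y\in\Theta',\ x\in F_j(y)\}$$
are compact.

If $b_j\in F_j(y)$, then $F_j(y^*)\subset F_j(y)$, and these faces coincide by (a). So, by (c), every $y\ne y^*$ has $b_j\notin F_j(y)$ for some $j<L$. By compactness, there is $\delta>0$ with
$$\max_{j<L}\operatorname{dist}\big((y,b_j),Z_j\big)\ge\delta\quad\text{for all } y\in\partial\Theta'. \tag{12}$$

*Step 1: choice of scales.* Set $\psi_0=M\varepsilon-M\|x-b_0\|$, which is positive on $Z_0$, and $A_0=8M\varepsilon/\delta$. For $j=1,\dots,L$, in this order, make the following two choices.

First, choose $\mu_j\ge1$ so that
$$\psi_j=\psi_{j-1}-A_{j-1}\operatorname{dist}(\cdot,Z_{j-1})+\mu_j\big(\ell_j-\tfrac12|\ell_j|\big)$$
is positive on $Z_j$. This is possible by compactness. The first two terms have a positive sum on $Z_{j-1}$. By (b), the last bracket is zero on $Z_{j-1}$ and positive on $Z_j\setminus Z_{j-1}$.

Second, choose $0<w_j\le1/(2L)$ with
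$$w_j\Big(\|b_j-b_0\|+\Big|\sum_{i\le j}\mu_i\ell_i(y^*,b_j)\Big|\Big)\le\varepsilon/L,$$
and set $A_j=4M\varepsilon/(\delta w_j)$.

Finally, let $w_0=1-\sum_{j\ge1}w_j\ge\frac12$, $\bar x=\sum_{j\ge0}w_jb_j$ and $G=\sum_j\mu_j\ell_j$. Since $\ell_i(y^*,b_j)=0$ for $i>j$, we have
$$\|\bar x-b_0\|\le\varepsilon,\qquad G(y^*,\bar x)\le\varepsilon. \tag{13}$$
The positivity of $\psi_L$ gives, on $\Theta'\times\Omega_0$,
$$G+M\varepsilon\ \ge\ M\|x-b_0\|+\tfrac12\sum_j\mu_j|\ell_j|+\sum_{j<L}A_j\operatorname{dist}(\cdot,Z_j). \tag{14}$$

*Step 2: choice of the chain.* Let $\bar y$ minimize $G(y,\bar x)-\xi_y^T(y-y^*)$ over $\Theta'$. By (13), the minimum is at most $\varepsilon$.

Let $y\in\partial\Theta'$. Since $G$ is affine in $x$ and $w_jA_j\delta\ge4M\varepsilon$ for all $j$, (12) and (14) give
$$G(y,\bar x)+M\varepsilon=\sum_jw_j\big(G(y,b_j)+M\varepsilon\big)\ge4M\varepsilon.$$
So the function being minimized is at least $2M\varepsilon$ on $\partial\Theta'$, and $\bar y\notin\partial\Theta'$. By the Lagrange multiplier rule, there is $\pi$ with
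$$\nabla_yG(\bar y,\bar x)+\nabla P(\bar y)\pi=\xi_y. \tag{15}$$

We also have $G(\bar y,\bar x)\le2M\varepsilon$. Write $\bar\ell_j=\ell_j(\bar y,\bar x)$. From (13) and (14),
$$\sum_j\mu_j|\bar\ell_j|\le6M\varepsilon, \tag{16}$$
$$\xi_x^T(x-\bar x)-G(\bar y,x)+G(\bar y,\bar x)\le4M\varepsilon\quad\text{for all } x\in\Omega_0. \tag{17}$$

*Step 3: choice of the point.* Since $\nabla P(\bar y)$ has full rank, for large $\rho$ there are points $y_\rho\to\bar y$ with $P(y_\rho)=\xi_u/\rho$. Set
$$s_j=|\bar\ell_j|+\frac{\varepsilon}{L\mu_j},\qquad X=(\bar x,\ y_\rho,\ \mu/\rho,\ s,\ \pi/\rho).$$
By (16), $\sum_js_j\le\sum_j\mu_js_j\le7M\varepsilon$. So, for large $\rho$, we have $X\in\Omega'$ and $\|X-X(y^*)\|\le10M\varepsilon$. Moreover,
$$\rho H(X)\to\sum_j\mu_j(\bar\ell_j+s_j)\ge\varepsilon,$$
so $H(X)>0$ for large $\rho$.

Let $\eta=\xi-\rho\nabla H(X)$. The gap is a sum over the factors of $\Omega'$. We estimate the contributions as $\rho\to\infty$.

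- For $x$, the limit is at most $4M\varepsilon$, by (17).
- For $y$, the limit is zero, by (15). For $u$, we have $\eta_u=0$.
- For large $\rho$, $\eta_{t_j}=\xi_{t_j}-\rho(\ell_j(y_\rho,\bar x)+s_j)$ is negative. The contribution of $t$ is $\sum_j|\eta_{t_j}|\mu_j/\rho$, which tends to $\sum_j\mu_j(\bar\ell_j+s_j)\le13M\varepsilon$.
- The number $\eta_{s_j}=\xi_{s_j}-\mu_j$ is negative. The contribution of $s$ is $\sum_j|\eta_{s_j}|s_j\le7M(M+1)\varepsilon$.

The total is at most $32M^2\varepsilon$ for large $\rho$. □

**Theorem 3.3.** *Let $\Omega_0$ be a nonempty compact convex semialgebraic set, and let $r+q\ge1$. If $r=0$, assume that $\Omega_0$ is not a polytope. There exist a box $Q$, $r$ polynomial equalities, $q$ polynomial inequalities, and a set $S$ of feasible points in $\Omega=\Omega_0\times Q$ with*
$$\dim S=r+q-1+\kappa(\Omega),$$
*such that every point of $S$ satisfies C-AGP for every linear objective in a nonempty open cone. In particular, the choice $\Omega_0=[0,1]$ attains the bound for L-AGP when $r\ge1$.*

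*Proof.* If $\Omega_0$ is a point, multiply it by a segment. We use the objects constructed above, with additional variables $z$. The objective has $-\nabla f=(\xi,\xi_z)$, where $\xi\in K$ and $\xi_z>0$. In both cases below, $\kappa(\Omega)=\kappa$.

*Case $r\ge1$.* Let $\nu=r+q$ and $\Omega=\Omega'\times[0,1]^{\nu-1}$. Take the constraints
$$H,\quad z_1H,\quad\dots,\quad z_{\nu-1}H,$$
the first $r$ as equalities and the others as inequalities. The set
$$S=\{(X(y),z)\mid y\in\Theta,\ z\in(0,1)^{\nu-1}\}$$
is feasible and has dimension $\kappa+\nu-1$.

Fix $(X(y),z)\in S$. Lemma 3.4 with $\varepsilon=1/k$ gives $X^k$ and $\rho_k$. At $(X^k,z)$, give $z_iH$ the multiplier $\theta_i=\xi_{z_i}/H(X^k)>0$, and give $H$ the multiplier $\rho_k-\sum_i\theta_iz_i$. The resulting combination of gradients is $(\rho_k\nabla H(X^k),\xi_z)$. All the constraint values are positive. Hence (10) and (11) hold with $\eta^k=(\xi-\rho_k\nabla H(X^k),0)$.

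*Case $r=0$.* Now $\kappa\ge1$. After shrinking $\Theta$, there is an affine function $\zeta(y)$ that vanishes somewhere on $\Theta$ and whose restriction to $\Theta$ has no critical point. The set $\Theta_0=\Theta\cap\{\zeta=0\}$ has dimension $\kappa-1$.

For $y\in\Theta_0$ and all small $\tau>0$, there is $y^\tau\in\Theta$ with $\zeta(y^\tau)=\tau$ and $\|y^\tau-y\|\le\sqrt\tau$. Select it semialgebraically in $(y,\tau)$, and put $y^\tau=y$ when no such point exists.

Regard $\zeta$ as a function of $X$. The cone $K$ does not restrict $\xi_y$, so $\xi-(a/\tau)\nabla\zeta\in K$ for every $a\in\mathbb R$. Apply Lemma 3.4 to this vector, the point $y^\tau$ and the accuracy $\tau^3$. Let $\varrho(y,\xi,a,\tau)$ be the infimum of the admissible $\rho_0$. This function is finite and semialgebraic. By (S4), there is one integer $N\ge1$ such that, for each $(y,\xi,a)$, we have $\varrho\le\tau^{-N}$ for all small $\tau$.

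Let $\Omega=\Omega'\times[0,1]^q$, and take the inequality constraints
$$g_1=H+z_1\zeta^{2N},\qquad g_i=z_i\zeta^{2N}\quad(2\le i\le q).$$
The set $S=\{(X(y),z)\mid y\in\Theta_0,\ z\in(0,1)^q\}$ is feasible and has dimension $\kappa-1+q$.

Fix a point of $S$. Put $a=2N\xi_z^Tz$ and $\theta_i=\xi_{z_i}\tau^{-2N}>0$. For small $\tau$, we have $\theta_1>\varrho(y,\xi,a,\tau)$. So there is $X^\tau\in\Omega'$, within $\tau^3$ of $X(y^\tau)$, such that $H(X^\tau)>0$ and
$$\operatorname{gap}_{\Omega'}(X^\tau,\eta^\tau)\le\tau^3,\qquad\text{where }\ \eta^\tau=\xi-\frac a\tau\nabla\zeta-\theta_1\nabla H(X^\tau).$$
We have $X^\tau\to X(y)$. At $(X^\tau,z)$, all the $g_i$ are positive and $\zeta/\tau=1+O(\tau^2)$. Therefore
$$\sum_i\theta_i\nabla g_i+(\eta^\tau,0)=\Big(\xi+\frac a\tau\big[(\zeta/\tau)^{2N-1}-1\big]\nabla\zeta,\ \ (\zeta/\tau)^{2N}\xi_z\Big)\to(\xi,\xi_z).$$
So (10) and (11) hold as $\tau\to0$, and Lemma 3.1 completes the proof. □

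## 4 Final remarks

The zero entries of the table have a meaning that needs no perturbation. In each of them, the graph lies in some $\Gamma(V)$ with $|V|\le1$. By Theorem 2.1, every $C^1$ semialgebraic objective then takes finitely many values on the accepted set. In all the other cases, our examples accept an interval of values for generic objectives in an open cone.

For semialgebraic problems, the results also guide the choice of a stopping criterion.

- Keeping linear constraints feasible removes them from the count. This makes the recommendation of [1] quantitative.
- Keeping a compact convex set unlinearized costs $\kappa(\Omega)$ dimensions in the worst case. If the iterates satisfy the convex constraints but the test linearizes them, those constraints obey (4), and the proof of Theorem 3.1 gives the bound $r+q-1$.
- Writing each equality as two inequalities in the test makes the AGP and L-AGP sets generically finite. For C-AGP with a compact nonpolyhedral set, the worst case is already attained with inequalities alone.

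These statements concern the points that a criterion accepts. A particular algorithm may avoid many of them. We have not determined the least number of variables needed to attain the bounds, nor the value for C-AGP on unbounded nonpolyhedral sets.
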